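# On the Limits of Dataset Design for Supervised Pre-training: Long-Tailed Classes and a Cube-Root Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget of $N$ labeled examples can be spent on many classes or on many examples per class. For $K$ classes of equal size $n$, Zhang et al. (2023) bound the pre-training part of the downstream error by order $n^{-1/2}+K^{-1/2}$, which is $N^{-1/4}$ at best. We determine how far this can be improved when class sizes may differ. We assume their transfer condition, a fixed finite number of candidate feature extractors, and softmax heads whose per-class scores are bounded and have bounded Gaussian complexity. If $K_m$ classes have at least $m$ samples, the worst-case error of the best rule for selecting an extractor is $N_{\rm eff}^{-1/2}$ up to a polylogarithmic factor, where
$$N_{\rm eff}=\min_{m\ge1}\big(m+\sqrt m\,K_m\big).$$
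Over all ways of collecting $N$ samples, including adaptive ones, the optimal rate is $\Theta(N^{-1/3})$, with no logarithmic gap. A fixed design attains it only if it is long-tailed. The upper bound is information-theoretic. The lower bound uses two extractors and a finite set of norm-bounded linear scores in growing dimension.

## 1 Introduction

The designer of a supervised pre-training dataset decides how many classes to include and how many examples to collect for each. Zhang, Wang, Hu, Koh and Ratner [1] model this by drawing $K$ classes at random and then $n$ examples from each class. Their bound on the downstream error has leading terms of order $n^{-1/2}$ and $K^{-1/2}$. Under the budget $N=nK$, it recommends $K\asymp\sqrt N$ and gives the rate $N^{-1/4}$.

That recommendation compares only datasets whose classes have the same size. We allow any list of class sizes and any rule for choosing a feature extractor from the given family. Throughout, the family is finite, the transfer condition of [1] holds, and the complexity condition of [1] is imposed on each class score. Rates are worst-case over such models.

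Our contributions are the following.

- We find the minimax error of **every list of class sizes**, up to a polylogarithmic factor. It is $N_{\rm eff}^{-1/2}$, which reduces to the order of the bound in [1] when the sizes are equal.
- We show that the rate $N^{-1/4}$ can be improved to **$N^{-1/3}$ and no further**, even by adaptive collection. The obstruction is the softmax normalizer, and it is present with only two candidate extractors. For norm-bounded linear heads it requires growing dimension.
- We describe the **shape of optimal datasets**. They need $\Omega(N^{2/3})$ classes, of which $\Omega(N^{1/3})$ have $\Omega(N^{2/3})$ samples each. With $1,2,3,\dots$ distinct class sizes, the best exponents are $\frac14,\frac3{10},\frac7{22},\dots$

## 2 Motivating Observations

Two informal observations explain the exponent. The proofs do not rely on them.

**1) A few large classes can correct the bias of many small ones.** Fitting a score to $m$ samples makes an extractor look better than it is, by up to order $m^{-1/2}$. Because this bias is small, it can be measured on a small number of larger classes and subtracted. This is the principle of multilevel Monte Carlo [11, 12]. For an average of separate optimization problems over a fixed finite decision set, it reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ samples [13].

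**2) Softmax classes are not separate problems.** They share a normalizer, which is an unknown function of the input. An $L^2$ error $r$ in this function costs order $r^2$ in risk, and describing it to accuracy $r$ may take order $r^{-2}$ bits. Accuracy $\varepsilon$ therefore involves about $1/\varepsilon$ shared bits. If each bit is visible only in a class with $\varepsilon^{-2}$ samples, the total cost is $\varepsilon^{-3}$.

## 3 Theoretical Understanding

We first fix the setting and state the bounds for an arbitrary dataset. We then optimize the dataset and discuss a case in which the rate is different.

### 3.1 Setup and notations

**Dataset.** A class is a distribution $P$ on the input space $\mathcal X$, and $\mathcal D$ is an unknown distribution over classes. We write $Pg=\mathbb E_{x\sim P}\,g(x)$.

**Model.** The family $\mathcal H$ of feature extractors is finite. A $K$-way classifier consists of scores $g_1,\dots,g_K$, each chosen from a set $\mathcal G$ of real functions of the features. To avoid measurability questions, $\mathcal G$ is countable.

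**Assumption 1.** Every $g\in\mathcal G$ takes values in $[-1,1]$. For every distribution $Q$ on $\mathcal X$ and every $n$,
$$\mathbb E\sup_{g\in\mathcal G,\,h\in\mathcal H}\sum_{i=1}^n\sigma_i\,g(h(x_i))\le G\sqrt n,$$
where the $x_i\sim Q$ and $\sigma_i\sim\mathcal N(0,1)$ are independent.

In [1], the bounds are placed on the loss and on the whole score vector. Those constants grow with $K$; for instance, some label always has loss at least $\log K$. Under the per-score form above, their rate holds with constants free of $K$ (Remark A.2), as the optimization over $K$ requires.

**Risks.** For classes $\mathbf P=(P_1,\dots,P_K)$, the cross-entropy risk of an extractor is
$$\mathcal R_p(h,\mathbf P)=\inf_{g_1,\dots,g_K\in\mathcal G}\frac1K\sum_{i=1}^K\mathbb E_{x\sim P_i}\Big[-g_i(h(x))+\log\sum_{j=1}^Ke^{g_j(h(x))}\Big].$$
Let $\mathcal E_p(h,\mathbf P)=\mathcal R_p(h,\mathbf P)-\min_{h'}\mathcal R_p(h',\mathbf P)$. The downstream representation error $\mathcal E_d(h)$ is defined in the same way from the best downstream head. Fitting that head to downstream data adds a nonnegative term, which is bounded in [1] independently of the pre-training design. We therefore study $\mathcal E_d$.

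**Assumption 2** (the transfer condition of [1]). For every $K$ and $\mathbf P$ there are $\nu_0(\mathbf P),\nu_1(\mathbf P)\ge0$ such that
$$\mathcal E_d(h)\le\nu_1(\mathbf P)\,\mathcal E_p(h,\mathbf P)+\nu_0(\mathbf P)\quad\text{for all }h\in\mathcal H.$$
There are constants $M,\nu_0,\nu_1$ such that, for $i=0,1$, replacing one class changes $\nu_i(\mathbf P)$ by at most $M/K$, and $|\mathbb E_{\mathbf P\sim\mathcal D^K}\nu_i(\mathbf P)-\nu_i|\le M/\sqrt K$.

**Learners.** A learner knows $\mathcal G$ and $\mathcal H$. It outputs $\hat h\in\mathcal H$ using pre-training data only, and it may be randomized.

Below, $C$ denotes constants depending only on $G$, and $c>0$ denotes an absolute constant. For $\delta\in(0,1)$ we put $\lambda=\lceil\log(2|\mathcal H|/\delta)\rceil$.

### 3.2 A theory for arbitrary class sizes

**Data generation process 1.** Fix a *profile* of sizes $n_1,\dots,n_K$. Draw $P_1,\dots,P_K$ independently from $\mathcal D$, and draw $n_i$ independent samples from $P_i$. Write $K_m=\#\{i:n_i\ge m\}$, so that $N=\sum_mK_m$.

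**Theorem 3.1.** *Let Assumptions 1 and 2 hold, with $\mathcal H$ finite. Let $\varepsilon\in(0,1]$, and suppose that the profile satisfies*
$$K_m\ \ge\ \frac{3\lambda}{\varepsilon^2\sqrt m}\,\log^8\frac{e}{m\varepsilon^2}\qquad\text{for all integers }1\le m\le\varepsilon^{-2}.\tag{1}$$
*For data generation process 1, there is a learner such that, with probability at least $1-\delta$,*
$$\mathcal E_d(\hat h)\le\nu_0+C\nu_1\varepsilon .$$

The lower bound holds for a more powerful way of collecting data.

**Data generation process 2.** At each step, the learner either opens a new class from $\mathcal D$ and draws a sample from it, or draws another sample from a class already open. Its choices may depend on everything it has seen. Process 1 is a special case.

**Theorem 3.2.** *For all integers $m\ge1$ and $k\ge0$ there is a model with the following properties.*

*(a) $\mathcal H$ consists of two extractors with unit-norm features, in dimension polynomial in $m$ and $k$. The set $\mathcal G$ consists of finitely many linear scores with weight norm at most one. Assumption 1 holds with $G=2$.*

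*(b) Consider any learner in process 2 that takes $m$ or more samples from at most $k$ classes. There are a distribution $\mathcal D$ and a downstream task, satisfying Assumption 2 with $\nu_1=1$, $\nu_0=0$ and an absolute constant $M$, such that with probability at least $1/4$,*
$$\mathcal E_d(\hat h)\ \ge\ \frac{c}{\sqrt{m+k\sqrt m}}.$$

Part (b) places no limit on the number of classes with fewer than $m$ samples. Both theorems are proved in Appendix A.2.

**Simplifying the theorems.** Recall that $N_{\rm eff}=\min_{m\ge1}(m+\sqrt m\,K_m)$, with the minimum over integers.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1 on the model and the tasks, every profile admits a learner with*
$$\mathcal E_d(\hat h)\le\nu_0+C\nu_1\sqrt{\lambda/N_{\rm eff}}\;\log^4(eN_{\rm eff})$$
*with probability at least $1-\delta$. Conversely, for every profile there is a model as in Theorem 3.2 on which each learner has, for some instance with $\nu_1=1$ and $\nu_0=0$, error at least $cN_{\rm eff}^{-1/2}$ with probability at least $1/4$.*

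For $K$ classes of size $n$, we have $N_{\rm eff}=1+\min(K,n)$. The two terms in the bound of [1] correspond to $m=1$ and $m=n+1$. For other profiles the bottleneck can be an intermediate class size.

### 3.3 Spending a fixed budget: the optimal rate

The logarithm in (1) is bounded when $m$ is of order $\varepsilon^{-2}$. Since classes of that order dominate the cost, the logarithm disappears from the total budget.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, with $\mathcal H$ finite. For every $N$ there are a profile with at most $N$ samples and a learner such that, with probability at least $1-\delta$,*
$$\mathcal E_d(\hat h)\le\nu_0+C\nu_1(\lambda/N)^{1/3}.$$
*Conversely, for every $N$ there is a model as in Theorem 3.2 on which each adaptive learner using at most $N$ samples has, for some instance with $\nu_1=1$ and $\nu_0=0$, error at least $cN^{-1/3}$ with probability at least $1/4$.*

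The profile depends only on $N$ and $\lambda$. Attaining the optimal worst-case rate therefore needs no pilot experiment.

### 3.4 When the normalizer is simple: a contrasting case

The dimension in Theorem 3.2 has to grow. For linear heads in fixed dimension, the normalizer has a short description, and ordinary multilevel Monte Carlo applies.

**Proposition 3.5.** *Let Assumptions 1 and 2 hold, with $\mathcal H$ finite. Suppose that the scores are linear, with features and weights in the unit ball of $\mathbb R^d$. Then the conclusion of Theorem 3.1 holds for a profile with $O_d(\lambda\varepsilon^{-2}\log^{d+6}(e/\varepsilon))$ samples.*

## 4 Justification and Application

### 4.1 What must an optimal dataset look like?

Suppose a profile permits error below $c\varepsilon/\sqrt2$, with probability above $3/4$, on all instances of Theorem 3.2. Then $m+\sqrt mK_m\ge2\varepsilon^{-2}$ for every $m$, so
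$$K_m\ge\varepsilon^{-2}m^{-1/2}\qquad\text{for all }m\le\varepsilon^{-2}.$$
Thus (1) is necessary at every class size, apart from the factor $\lambda$, constants and the logarithm. To this precision, the smallest adequate dataset follows a truncated inverse-square law:
$$n_i\approx\min\{\varepsilon^{-2},\ \varepsilon^{-4}i^{-2}\},\qquad 1\le i\le\varepsilon^{-2}.$$

Now take $\varepsilon\asymp N^{-1/3}$. Every rate-optimal profile has $\Omega(N^{2/3})$ classes, so its median class has $O(N^{1/3})$ samples. It also has $\Omega(N^{1/3})$ classes with $\Omega(N^{2/3})$ samples each. The ratio of the number of classes to the mean class size is $\Omega(N^{1/3})$. Hence the invariance of this ratio, derived in [1] for equal sizes, does not extend to rate-optimal profiles.

### 4.2 How many distinct class sizes are needed?

**Proposition 4.1.** *Fix $q\ge1$ and let $\alpha_q=(2^q-1)/(3\cdot2^q-2)$. Among profiles with at most $N$ samples and at most $q$ distinct class sizes, the largest $N_{\rm eff}$ is $\Theta_q(N^{2\alpha_q})$.*

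Together with Corollary 3.3 and Theorem 3.4, this gives the following minimax rates for fixed $|\mathcal H|\ge2$.

| Distinct class sizes | 1 | 2 | 3 | unrestricted |
|---|---|---|---|---|
| Rate | $\tilde\Theta(N^{-1/4})$ | $\tilde\Theta(N^{-3/10})$ | $\tilde\Theta(N^{-7/22})$ | $\Theta(N^{-1/3})$ |

## 5 Related Work

First, on dataset design, [2, 3] study the choice between classes and images experimentally. For self-supervised learning, [4] reports that long-tailed data can match or outperform balanced data.

Second, on learning from many tasks, [5] proves a bound with the same two-term form as [1], while [6, 7] ask how few samples per task can suffice. Bounds for unequal task sizes appear in [8]. Conditions under which uniform allocation is optimal are given in [9], and [10] combines many small tasks with a few large ones in mixed linear regression. In these works each task has its own loss, with no normalizer shared across tasks.

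Third, on techniques, the telescoping estimator is multilevel Monte Carlo [11, 12], which Giles and Goda [13] apply to expected maxima. The variational formula for the logarithm is a standard way to decouple a softmax; see, for example, [14]. Exploiting convexity at several scales is familiar from shape-constrained confidence bands [15]. The lower bound combines Shamir's secret sharing [16] with the fact that codes of large dual distance are hard to test [17].

The closest work is [1], whose sampling model and transfer condition we use. To our knowledge, the formula for $N_{\rm eff}$ and the cube-root rate are new. Our lower bound shows that the nearly $\varepsilon^{-2}$ cost obtained in [13] does not carry over to softmax pre-training.

## 6 Conclusion

For finitely many extractors under Assumptions 1 and 2, the quantity $N_{\rm eff}$ determines the worst-case value of a pre-training dataset up to logarithms. Long-tailed class sizes improve the rate from $N^{-1/4}$ to $N^{-1/3}$. The coupling of classes through the softmax prevents any further improvement in the worst case.

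## A Appendix

### A.1 Limitations

The learner in Theorem 3.1 searches an exponentially large net. We do not claim that ordinary training on long-tailed data attains its rate, and we report no experiments. The dependence on $|\mathcal H|$ and the powers of the logarithms are not optimized. The weight set in Theorem 3.2 is not convex. The dimension-free rate for convex score sets, including the full Euclidean ball, is left open.

### A.2 Proofs of Theoretical Results

#### A.2.1 Preliminaries

We use the following standard facts [18, 19]. In this list $C_0$ is an absolute constant.

- **(T1) Contraction.** Composing a function class with an $L$-Lipschitz scalar function multiplies its Gaussian complexity by at most $L$. Taking mixtures does not change the complexity.
- **(T2) Uniform deviations.** Suppose a class is bounded by $1$ and has Gaussian complexity at most $G'\sqrt n$. Then $\mathbb E\sup_f|(\hat Q_n-Q)f|\le C_0(G'+1)/\sqrt n$. The supremum exceeds its mean by more than $y/\sqrt n$ with probability at most $e^{-y^2/2}$.
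- **(T3) Sudakov's and Talagrand's inequalities.** A subset of a Hilbert space with Gaussian width $w$ contains an $r$-net of log-cardinality at most $C_0w^2/r^2$. A centered process on this set with $\|Y_b-Y_{b'}\|_{\psi_2}\le L\|b-b'\|$ satisfies $\mathbb E\sup_bY_b\le C_0Lw$.
- **(T4) Bernstein's inequality.** Suppose $\mathbb E|W|^q\le\frac{q!}2V\kappa^{q-2}$ for all integers $q\ge2$. With probability at least $1-2e^{-x}$, the mean of $k$ independent copies is within $\sqrt{2Vx/k}+\kappa x/k$ of $\mathbb EW$.

Fix $h$ and write $g$ for $g\circ h$. Let $\mathcal U$ be the set of mixtures of the functions $e^g$, and let $\mathcal B=\{1/u:u\in\mathcal U\}$. These functions take values in $[1/e,e]$.

By (T1), the classes $\log\mathcal U$ and $\mathcal B$ have Gaussian complexity at most $C\sqrt n$ under every distribution $Q$. On any finite subset of $\mathcal B$, the empirical Gram matrix converges to the $L^2(Q)$ Gram matrix as $n\to\infty$. Hence $\mathcal B$ has Gaussian width at most $C$ in every $L^2(Q)$.

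Define
$$R(\mathcal D,Q)=\inf_{P\mapsto g_P}\Big\{-\mathbb E_{P\sim\mathcal D}Pg_P+Q\log\mathbb E_{P\sim\mathcal D}e^{g_P}\Big\}.\tag{2}$$
The definition gives
$$|R(\mathcal D,Q)-R(\mathcal D,Q')|\le\sup_{u\in\mathcal U}|(Q-Q')\log u|.\tag{3}$$
With $\bar P=\mathbb E_{\mathcal D}P$, put $R_\infty(h)=R(\mathcal D,\bar P)$ and $\mathcal E_\infty(h)=R_\infty(h)-\min_{h'}R_\infty(h')$. Note that $\mathcal E_\infty\le4$.

Let $\omega(b)=-1-\log b$ on $[1/e,e]$, extended to $\mathbb R$ by its tangent lines. Then $\omega$ is convex and $\omega'$ is $e^2$-Lipschitz. For $u\in[1/e,e]$ we have $\log u=\min_{b\in\mathbb R}\{ub+\omega(b)\}$, attained at $b=1/u$. For $b\in L^2(Q)$ set
$$\phi(b,P)=\inf_{g\in\mathcal G}\{-Pg+Q(be^g)\},\qquad\Psi(b)=\mathbb E_{\mathcal D}\phi(b,P)+Q\omega(b).$$
Exchanging the two infima gives
$$R(\mathcal D,Q)=\inf_{b\in L^2(Q)}\Psi(b)=\inf_{b\in\mathcal B}\Psi(b).\tag{4}$$
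The map $\phi(\cdot,P)$ is concave and $e$-Lipschitz in $L^2(Q)$, and it is bounded by $1+e^2$ on $\mathcal B$. For every $b\in L^2(Q)$,
$$|\phi(b,P)-\phi(b,P')|\le\sup_g|(P-P')g|.\tag{5}$$

For a list $\mathbf P$ of $K$ classes, let $\mathcal D_K$ be its empirical distribution and $\bar P_K$ its mean. The same exchange of infima shows, even if classes repeat, that
$$\mathcal R_p(h,\mathbf P)=\log K+R(\mathcal D_K,\bar P_K).\tag{6}$$

**Lemma A.1.** *Let Assumption 1 hold.*

*(a) Assumption 2 implies $\mathcal E_d\le\nu_1\mathcal E_\infty+\nu_0$.*

*(b) If $\mathcal E_d=\mathcal E_\infty$, then Assumption 2 holds with $\nu_1=1$, $\nu_0=0$ and $M\le C|\mathcal H|$.*

*Proof.* We first show that, for $\mathbf P\sim\mathcal D^K$,
$$\mathbb E\,|\mathcal R_p(h,\mathbf P)-\log K-R_\infty(h)|\le C/\sqrt K.\tag{7}$$
One draw from each class gives $K$ independent samples from $\bar P$. Given $\mathbf P$, their empirical measure has mean $\bar P_K$. By (3), Jensen's inequality and (T2), replacing $\bar P_K$ by $\bar P$ in (6) costs at most $C/\sqrt K$ in expectation.

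By (4), replacing $\mathcal D_K$ by $\mathcal D$ then costs at most $\sup_{b\in\mathcal B}|Y_b|$, where $Y_b=(\mathbb E_{\mathcal D_K}-\mathbb E_{\mathcal D})\phi(b,P)$. Hoeffding's inequality gives $\|Y_b-Y_{b'}\|_{\psi_2}\le C\|b-b'\|/\sqrt K$ and $\mathbb E|Y_b|\le C/\sqrt K$. Applying (T3) to $Y$ and $-Y$ proves (7).

For (a), let $K\to\infty$ in Assumption 2. By (7), $\mathcal E_p(h,\mathbf P)\to\mathcal E_\infty(h)$ in probability. By McDiarmid's inequality, $\nu_i(\mathbf P)\to\nu_i$ in probability.

For (b), take $\nu_1(\mathbf P)=1$ and $\nu_0(\mathbf P)=\max_h|\mathcal E_\infty(h)-\mathcal E_p(h,\mathbf P)|$. By (7), the mean of $\nu_0(\mathbf P)$ is at most $C|\mathcal H|/\sqrt K$. The loss minus $\log K$ lies in $[-2,2]$, so replacing one class changes $\nu_0(\mathbf P)$ by at most $8/K$. ∎

**Remark A.2.** Suppose each class has $n$ samples, with empirical measure $\hat P_i$. Uniformly over classifiers, the empirical and population risks for a given $h$ differ by at most
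$$\frac1K\sum_i\Big(\sup_g|(\hat P_i-P_i)g|+\sup_{u\in\mathcal U}|(\hat P_i-P_i)\log u|\Big).$$
By (T2) this has mean at most $C/\sqrt n$. With Assumption 2, this recovers the rate of [1] with constants free of $K$.

#### A.2.2 Proof of Theorem 3.1

Increasing $\varepsilon$ weakens (1). At the cost of a factor $4$, we may therefore assume $\varepsilon=4^{-L}$ for an integer $L\ge0$.

For each $h$, we estimate $R_\infty(h)$ within $C\varepsilon$, with failure probability at most $2e^{-\lambda}\le\delta/|\mathcal H|$. The learner minimizes these estimates. Then $\mathcal E_\infty(\hat h)\le C\varepsilon$, and Lemma A.1(a) gives the theorem.

**Step I. Split the data.** For $0\le j\le L$ let
$$s_j=4^j\varepsilon,\qquad m_j=s_j^{-2},\qquad k_j=\lambda(j+1)^8s_j/\varepsilon^2.$$
Condition (1) gives $K_{m_j}\ge3k_j$, and $k_0+\dots+k_j\le\frac43k_j$. We can therefore choose disjoint groups of classes $I_0,\dots,I_L,I_*$ such that $I_j$ has $k_j$ classes of size at least $m_j$, and $I_*$ has $k_L$ classes.

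Let $Q$ be the empirical measure of one sample from each class in $I_*$. By (3) and (T2), with probability at least $1-e^{-\lambda}$,
$$|R(\mathcal D,Q)-R_\infty(h)|\le C\varepsilon.\tag{8}$$
From now on we condition on $Q$, and all norms are those of $L^2(Q)$.

For a class $P$, let $\hat P_j$ be the empirical measure of its first $m_j$ samples, and let $\xi_j=\sup_g|(\hat P_j-P)g|$. By (T2) there is $A=A(G)$ with $\Pr(\xi_j>As_j(1+y))\le e^{-2y}$ for $y\ge0$. Put $\theta_j=A(j+1)s_j$. Integrating the tail gives, for integers $q\ge1$,
$$\mathbb E\xi_j^q\le q!(Cs_j)^q,\qquad\mathbb E(\xi_j-\theta_j)_+^q\le4^{-j}q!(As_j)^q.\tag{9}$$

**Step II. Bound the average curvature.** Let $\Gamma(b)=\Psi(b)-\inf\Psi\ge0$, and let
$$D(b,v)=2\phi(b,P)-\phi(b+v,P)-\phi(b-v,P).$$
Concavity gives $D\ge0$. Since $\omega'$ is $e^2$-Lipschitz,
$$0\le\mathbb ED(b,v)\le2\Gamma(b)-\Gamma(b+v)-\Gamma(b-v)+e^2\|v\|^2.$$
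Consequently,
$$\max\{\mathbb ED(b,v),\ \Gamma(b+v)\}\le2\Gamma(b)+e^2\|v\|^2.\tag{10}$$
Thus $\phi(\cdot,P)$ is nearly affine around a near-optimal $b$ for most classes $P$.

**Step III. Define the estimator.** By (T3), choose $\sqrt{s_i}$-nets $\mathcal B_i\subset\mathcal B$ with $\log|\mathcal B_i|\le C/s_i$, for $0\le i\le L$. Assign to each $b_i\in\mathcal B_i$, $i<L$, a nearest point $b_{i+1}\in\mathcal B_{i+1}$. Every $b_0\in\mathcal B_0$ then has a chain $b_0,\dots,b_L$. Since $\|b_{i+1}-b_0\|\le2\sqrt{s_{i+1}}$, (10) gives
$$\Gamma(b_{i+1})\le2\Gamma(b_0)+Cs_i.\tag{11}$$

Put $v_i=b_i-b_{i+1}$ and $X_i=\phi(b_i,P)-\phi(b_{i+1},P)$. For $i<j$, estimate $X_i$ by
$$\hat X_{ij}=\max_{t\in\{1,2,4,\dots,2^j\}}\frac{\phi(b_{i+1}+tv_i,\hat P_j)-\phi(b_{i+1},\hat P_j)-2\theta_j}{t}.$$
A step of length $t$ divides the sampling noise by $t$, and Step II will control the bias it introduces.

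Set $\hat\phi_j=\phi(b_j,\hat P_j)+\sum_{i<j}\hat X_{ij}$. Writing $\mathbb A_j$ for the average over the classes in $I_j$, define
$$\hat\Psi(b_0)=Q\omega(b_0)+\mathbb A_L\hat\phi_L+\sum_{j<L}\mathbb A_j(\hat\phi_j-\hat\phi_{j+1}).\tag{12}$$
Our estimate of $R_\infty(h)$ is $\min_{b_0\in\mathcal B_0}\hat\Psi(b_0)$.

**Step IV. Bound the error of one increment.** Fix $i<j$. Write $F(t)=\phi(b_{i+1}+tv_i,P)$ and $D_t=D(b_{i+1},tv_i)$. For $t\ge1$, concavity gives
$$\frac{F(t)-F(0)}t\ \le\ X_i\ \le\ \frac{F(0)-F(-t)}t=\frac{F(t)-F(0)}t+\frac{D_t}t,$$
with equality on the left at $t=1$. By (5), the error $W_{ij}=\hat X_{ij}-X_i$ therefore satisfies
$$|W_{ij}|\le B+2(\xi_j-\theta_j)_+,\qquad B=\min\Big\{4\theta_j,\ \min_t\frac{D_t+4\theta_j}t\Big\},$$
where $t$ ranges over $\{1,2,\dots,2^j\}$, the powers of two used above.

Let $t^*$ be the first such $t$ with $D_t>\theta_j$. There are three cases.

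- If no such $t$ exists, then $B\le5\theta_j2^{-j}$.
- If $t^*=1$, then $B^2\le16\theta_jD_1$.
- If $t^*>1$, then using $t^*/2$ gives $B\le10\theta_j/t^*$, so $B^2\le100\theta_jD_{t^*}/t^{*2}$.

In all cases, $B^2\le25\theta_j^24^{-j}+100\theta_j\sum_tD_t/t^2$. Now use (10), together with $\|v_i\|^2\le4s_i$ and $4^{-j}s_j=\varepsilon\le s_i$. This gives
$$\mathbb EB^2\le C(j+1)^2s_j\big(s_i+\Gamma(b_{i+1})\big).$$
Since $B\le4\theta_j$, (9) shows that $W_{ij}$ satisfies the condition of (T4) with
$$V=C(j+1)^2s_j\big(s_i+\Gamma(b_{i+1})\big),\qquad\kappa=C(j+1)s_j.\tag{13}$$

Also define $W_{jj}=\phi(b_j,\hat P_j)-\phi(b_j,P)$. By (5) and (9), it satisfies the condition with $V=Cs_j^2$ and $\kappa=Cs_j$. For all $i\le j$, the variable $W_{ij}$ depends on the chain only through $b_i$.

**Step V. Sum the errors.** Let $Z_j=\hat\phi_j-\phi(b_0,P)=\sum_{i\le j}W_{ij}$. From (12),
$$\hat\Psi(b_0)-\Psi(b_0)=\mathbb EZ_0+(\mathbb A_L-\mathbb E)\big(\phi(b_0,P)+Z_L\big)+\sum_{j<L}(\mathbb A_j-\mathbb E)(Z_j-Z_{j+1}).\tag{14}$$
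The first term satisfies $|\mathbb EZ_0|\le\mathbb E\xi_0\le C\varepsilon$.

Each $W_{ij}$ is averaged over $I_j$ and, if $j\ge1$, over $I_{j-1}$. Both groups have at least $2^{-10}k_j$ classes. Apply (T4) for every $b_i\in\mathcal B_i$, with
$$x_{ij}=\log|\mathcal B_i|+\lambda+j+3\le C\lambda(j+1)/s_i.$$
By (11), (13) and $s_i\ge\varepsilon$, each of these averages deviates from its mean by at most
$$C(j+1)^{-5/2}\big(\varepsilon+\sqrt{\varepsilon\Gamma(b_0)}\big).$$
The sum of $(j+1)^{-5/2}$ over all pairs $i\le j$ is finite.

For the remaining term, write $\phi(b_0,P)=\sum_{i\le L}X_i$ with $X_L=\phi(b_L,P)$. Then $|X_i|\le C\sqrt{s_i}$. Hoeffding's inequality with the same $x_{iL}$ gives $|(\mathbb A_L-\mathbb E)X_i|\le C\varepsilon(L+1)^{-7/2}$.

The total failure probability is at most $6e^{-\lambda}\sum_{j\ge0}(j+1)e^{-j-3}<e^{-\lambda}$. Outside this event, for all $b_0\in\mathcal B_0$,
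$$|\hat\Psi(b_0)-\Psi(b_0)|\le C\big(\varepsilon+\sqrt{\varepsilon\Gamma(b_0)}\big)\le C'\varepsilon+\Gamma(b_0),$$
where $C'$ depends only on $G$. In particular $\min\hat\Psi\ge\inf\Psi-C'\varepsilon$.

By (4), some $b\in\mathcal B$ has $\Gamma(b)\le\varepsilon$. By (10), its nearest point in $\mathcal B_0$ has $\Gamma\le(2+e^2)\varepsilon$. Hence $\min\hat\Psi\le\inf\Psi+C\varepsilon$. Combining both bounds with (4) and (8) finishes the proof. ∎

#### A.2.3 Proof of Theorem 3.2

Let $p$ be a prime with $2m<p\le4m$, and set
$$T=40\lceil\sqrt m\rceil,\quad\alpha=\frac1{2\sqrt T},\quad\beta=\frac{\alpha^2}{20}=\frac1{80T},\quad\frac1\gamma=1+\Big\lfloor\sqrt{80^3k/T}\Big\rfloor,\quad U=\frac{80}\gamma.$$

**Step I. Choose a code.** Identify $\mathbb F_2^T$ with $\{\pm1\}^T$, writing $\odot$ for the coordinatewise product. A Hamming ball of radius $T/10$ has at most $2^{0.47T}$ points.

A uniformly random subspace of dimension $T/2$ contains a given nonzero vector with probability below $2^{-T/2}$. The same holds for its dual. Since $2\cdot2^{-0.03T}<1$, there is such a subspace $\mathcal C$ whose distance and dual distance both exceed $T/10$. In particular, any $T/10$ coordinates of a uniform codeword are independent and uniform.

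Since $2^{T/2}2^{0.47T}<2^T$, some $z\in\{\pm1\}^T$ has distance more than $T/10$ from $\mathcal C$. Every element of $z\odot\mathcal C$ then has this property.

**Step II. Define the model and the classes.** An input is
$$x=(i,\zeta,\tau,r,t,y)\in[T]\times\{\pm1\}\times[T]\times[U]\times\mathbb F_p\times\mathbb F_p.$$
With $\mathbf e$ denoting standard basis vectors, the extractors map into $\mathbb R^T\oplus\mathbb R^{TUp^2}$ by
$$h_+(x)=\tfrac1{\sqrt2}\big(\zeta\mathbf e_i,\ \mathbf e_{(\tau,r,t,y)}\big),\qquad h_-(x)=\tfrac1{\sqrt2}\big(\zeta\mathbf e_i,\ \mathbf e_{(\tau,r,t,z_\tau y)}\big).$$

The set $\mathcal G$ consists of the linear scores with weights
$$\sqrt2\Big(\alpha v,\ \beta\sum_{t\in\mathbb F_p}\mathbf e_{(\tau',r',t,f'(t))}\Big).$$
Here $v\in\mathcal C$, $\tau'\in[T]$, $r'\in[U]$, and $f'$ is any polynomial over $\mathbb F_p$ of degree $m$ with leading coefficient $v_{\tau'}$. The squared norm of a weight is $2(\alpha^2T+\beta^2p)\le1$. Each extractor therefore contributes at most $\sqrt n$ to the Gaussian complexity. This proves (a).

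For $v^*\in\{\pm1\}^T$, a class from $\mathcal D_{v^*}$ is drawn as follows.

1. Draw a type $\tau\in[T]$ and a tag $r\in[U]$ independently and uniformly.
2. Draw a sign $\sigma$ with mean $\gamma v^*_\tau$.
3. Draw a polynomial $f$ of degree $m$ with leading coefficient $\sigma$ and independent uniform lower coefficients.

A sample from this class is $(i,\zeta,\tau,r,t,f(t))$, with $i,\zeta,t$ independent and uniform.

All probabilities are rational, so $\mathcal D_{v^*}$ is uniform on a finite list of classes, with repetitions. The downstream task is classification over this whole list, with uniform labels and scores from $\mathcal G$. By (6), $\mathcal E_d=\mathcal E_\infty$. Lemma A.1(b) then gives Assumption 2 with the stated constants.

**Step III. Compute the risk gap.** Under $h_+$, each score is a sum $a_v+q$, where
$$a_v(x)=\alpha\zeta v_i,\qquad q(x)=\beta\,\mathbf 1\{(\tau,r,y)=(\tau',r',f'(t))\}.$$
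Every class has $Pa_v=0$.

Fix $v$, and let $J(v,P)$ be the largest value of $Pq$ among scores with this codeword. If $\sigma=v_\tau$, then $J=\beta$. Otherwise $f-f'$ is an arbitrary polynomial of degree $m$ with leading coefficient $2\sigma\ne0$. It has at most $m$ roots and can have exactly $m$, so $J=\beta m/p$. Averaging over classes gives
$$J(v):=\mathbb EJ(v,P)=\frac\beta2\Big(1+\frac mp\Big)+\frac{\beta\gamma}2\Big(1-\frac mp\Big)\frac{\langle v,v^*\rangle}T.$$
We claim that
$$-\max_{v\in\mathcal C}J(v)\ \le\ R_\infty(h_+)\ \le\ -\max_{v\in\mathcal C}J(v)+\frac{2\beta}U.\tag{15}$$

For the upper bound, give all classes the maximizing codeword $v$, and give each class its best $q_P$. That $q_P$ vanishes unless the input carries the tag of $P$. Thus $\mathbb Ee^{g_P(x)}\le e^{a_v(x)}(1+2\beta/U)$ for every $x$. Substitute this into (2) and use $\bar Pa_v=0$.

For the lower bound, take any assignment $g_P=a_{v_P}+q_P$. Let $\bar v=\mathbb Ev_P$, and let $v$ be a most probable value of $v_P$, with probability $\pi$. Since $q_P\ge0$, averaging over $i$ and $\zeta$ gives
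$$\bar P\log\mathbb Ee^{g_P}\ \ge\ \frac1{2T}\sum_{i=1}^T\log\big(1+(1-\bar v_i^2)\sinh^2\alpha\big)\ \ge\ \frac{\alpha^2}{4T}\sum_{i=1}^T(1-\bar v_i^2).$$
The last sum is twice the expected Hamming distance between two independent copies of $v_P$. These copies differ with probability at least $1-\pi$, and distinct codewords are more than $T/10$ apart. So the normalizer term is at least $\alpha^2(1-\pi)/20=\beta(1-\pi)$.

On the other hand, $\mathbb EPq_P\le J(v)+\beta(1-\pi)$. The objective in (2) is therefore at least $-J(v)$, which proves (15).

Replacing $h_+$ by $h_-$ replaces $f$ by $z_\tau f$, and hence $v^*$ by $z\odot v^*$. The quantity $\max_{v\in\mathcal C}\langle v,w\rangle/T$ equals $1$ for $w\in\mathcal C$ and is at most $4/5$ for $w\in z\odot\mathcal C$. Thus $h_+$ is the better extractor if $v^*\in\mathcal C$, and $h_-$ is better if $v^*\in z\odot\mathcal C$. As $m/p<1/2$, the gap in either case is at least
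$$\frac{\beta\gamma}{20}-\frac{2\beta}U=\frac{\gamma}{3200\,T}\ \ge\ \frac c{\sqrt{m+k\sqrt m}}.\tag{16}$$
The last inequality uses $T/\gamma\le T+\sqrt{80^3kT}$ and $T\le80\sqrt m$.

**Step IV. Hide the better extractor.** Choose $\mathcal C$ or $z\odot\mathcal C$ by a fair coin, and choose $v^*$ uniformly from it. We simulate the learner using few queries to the coordinates of $v^*$.

The values of $f$ at up to $m$ distinct points are independent and uniform, whatever $\sigma$ is. The simulator can therefore produce the first $m-1$ samples of a class without drawing $\sigma$. When the $m$-th sample is requested, it draws $\sigma$ and then draws $f$ from its conditional law. In total it reads at most $k$ signs from $T$ streams. Given $v^*$, all these signs are independent, and those in stream $\tau$ have mean $\gamma v^*_\tau$.

Let $k_0=\lfloor80k/T\rfloor$, and let $\mu_\pm$ be the law of $k_0$ independent signs with mean $\pm\gamma$. Their Hellinger affinity is $(1-\gamma^2)^{k_0/2}$. Their total variation distance $\eta$ thus satisfies
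$$\eta\le\sqrt{1-(1-\gamma^2)^{k_0}}\le\gamma\sqrt{k_0}\le1/80.$$
Write $\mu_\pm=(1-\eta)\mu_0+\eta\mu'_\pm$, with a common component $\mu_0$. The simulator can then generate the first $k_0$ signs of each stream while querying $v^*_\tau$ only with probability $\eta$. If a stream is read more than $k_0$ times, it queries that coordinate and continues exactly. At most $k/(k_0+1)\le T/80$ streams are of this kind.

The simulation is exact, and it makes at most $T/40$ queries in expectation. By Markov's inequality, it exceeds $T/10$ queries with probability at most $1/4$. Stop it if it is about to do so, and output an arbitrary answer.

By Step I, the stopped simulation sees independent uniform answers under both hypotheses, even though its queries are adaptive. It therefore picks the worse extractor with probability exactly $1/2$. The original learner does so with probability at least $1/4$ on average over $v^*$, and hence for some fixed $v^*$. With (16), this proves (b). ∎

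#### A.2.4 Proofs of Corollary 3.3 and Theorem 3.4

Whenever the $\varepsilon$ chosen below exceeds $1$, the upper bound follows from $\mathcal E_\infty\le4$ and Lemma A.1(a).

For the corollary, write $S=N_{\rm eff}$ and set $\varepsilon^{-2}=S/(6\lambda\log^8(eS))$. For $m\le\varepsilon^{-2}\le S/2$ we have $K_m\ge S/(2\sqrt m)$, which implies (1). For the converse, apply Theorem 3.2 with the $m$ attaining $N_{\rm eff}$ and with $k=K_m$.

For the theorem, let $K_m$ be the ceiling of the right side of (1) for $m\le\varepsilon^{-2}$, and zero afterwards. This sequence is nonincreasing, so it defines a profile. Its size is
$$\sum_mK_m\le\varepsilon^{-2}+3\lambda\varepsilon^{-3}\int_0^1y^{-1/2}\log^8(e/y)\,dy\le C_1\lambda\varepsilon^{-3},$$
for an absolute constant $C_1$. Take $\varepsilon=(C_1\lambda/N)^{1/3}$.

For the converse, apply Theorem 3.2 with $m=\lceil N^{2/3}\rceil$ and $k=\lfloor N/m\rfloor$. Every learner with $N$ samples meets its hypothesis, and $m+k\sqrt m\le3N^{2/3}$. ∎

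#### A.2.5 Proof of Proposition 3.5

As before, assume $\varepsilon=4^{-L}$. By Taylor expansion, each $u\in\mathcal U$ is uniformly within $\varepsilon/100$ of a polynomial in the features. The polynomial has degree $D=O(\log(e/\varepsilon))$ and is bounded by $e$ on the unit ball. Such polynomials lie in a space of dimension at most $(D+1)^d$. A volume argument gives a $\sqrt\varepsilon$-net $\mathcal B_0\subset\mathcal B$ with $\log|\mathcal B_0|\le H=O_d(\log^{d+1}(e/\varepsilon))$.

Use (12) with $\hat\phi_j=\phi(b_0,\hat P_j)$ and $k_j=\lceil H+\lambda\rceil(j+1)^416^j$. Then (8) and (14) still hold, and $|Z_j|\le\xi_j$.

Apply (T4) with $x=H+\lambda+j+3$. Uniformly over $\mathcal B_0$, each centered average of $Z_j$ in (14) is at most $C\varepsilon(j+1)^{-3/2}$ in absolute value. Hoeffding's inequality bounds the term involving $\phi(b_0,P)$ by $C\varepsilon$. So $|\hat\Psi-\Psi|\le C\varepsilon$ on $\mathcal B_0$ with probability at least $1-e^{-\lambda}$, and the proof ends as for Theorem 3.1.

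The number of samples is $k_L+\sum_jk_jm_j=O\big((H+\lambda)(L+1)^5\varepsilon^{-2}\big)$. ∎

#### A.2.6 Proof of Proposition 4.1

Let $a_i=2-2^{1-i}$. Then $a_0=0$, $a_{i+1}=1+a_i/2$, and $2\alpha_q=a_q/(1+a_q)$.

**Upper bound.** Let the distinct sizes be $z_1<\dots<z_{q'}$ with $q'\le q$. Put $y_0=1$, $y_i=z_i+1$, $S=N_{\rm eff}$ and $\rho=4N/S\ge1$. Since $K_{y_{q'}}=0$, we have $y_{q'}\ge S$.

If $y_i\le S/2$, then $K_{y_i}\ge S/(2\sqrt{y_i})$. Each of these classes has at least $z_{i+1}\ge y_{i+1}/2$ samples, so $y_{i+1}\le\rho\sqrt{y_i}$. At the first index with $y_i>S/2$, induction gives $S/2<y_i\le\rho^{a_i}\le\rho^{a_q}$. Hence $S^{1+a_q}\le32N^{a_q}$.

**Lower bound.** We may assume $N\ge4q$. Let $\rho=(N/(4q))^{1/(1+a_q)}$ and $S=\rho^{a_q}$. For $1\le i\le q$, take $\lceil S\rho^{-a_{i-1}/2}\rceil$ classes of size $z_i=\lceil\rho^{a_i}\rceil$. Each group uses at most $4S\rho=N/q$ samples.

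Put $z_0=0$. If $z_{i-1}<m\le z_i$, then $m\ge\rho^{a_{i-1}}$, so $\sqrt mK_m\ge S$. If $m>z_q$, then $m\ge S$. Therefore $N_{\rm eff}\ge S=(N/(4q))^{2\alpha_q}$. ∎
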